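# Battery Capacity of Deferrable Loads by Time Averaging

Claude

*Autonomous unpublished manuscript*

*Abstract*—Madjidian, Roozbehani and Dahleh proved a trade-off between the volume, charge rate and discharge rate of any battery that can be emulated by a uniform, continuous stream of identical, power-limited deferrable loads. We give a short, self-contained proof of their theorem by averaging the response of the loads to one square wave. For normalized volume $c$ and normalized rates $\overline w,\underline w$, each in $[0,1]$, the average gives $c+\overline w\,\underline w\le 1$. This inequality implies theirs, and it matches the sufficient condition that the same authors found later.

## I. INTRODUCTION

A load that needs a given amount of energy by a deadline can help to balance a power system by consuming early or late. An operator who controls many such loads would like to treat them as one battery, with a guaranteed volume and guaranteed charge and discharge rates. For identical loads with a finite power limit and uniform, continuous arrivals, Madjidian, Roozbehani and Dahleh showed that these three guarantees compete [1, Theorem 1].

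Their proof compares two possible futures at every charge level: charging until the battery is full, and discharging until it is empty. Each future confines the energies of the loads to one side of a shifted envelope, up to an error function whose integral is controlled. The conflict between the two envelopes is computed as the area of a parallelogram. This area is then maximized over the charge level, and the maximizer is checked to be admissible.

In this paper we prove the same theorem, under the same assumptions, without envelopes, error functions or a maximization over charge levels. We use two elementary facts. On average over time, the stored energy equals a first moment of the power consumption with respect to the age of the loads. At each instant, the power limit bounds this moment by a quadratic in the aggregate power. Applied to a square wave, these facts give $c+\overline w\,\underline w\le1$ for the normalized battery parameters, and three lines of algebra turn this into the inequality of [1].

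*Related work*

The model, the theorem and the idea of testing a policy at the extreme rates are from [1]. The closest later work we know is [2], where the same authors introduce the condition $c+\overline w\,\underline w\le1$. They show that it is sufficient, and that it is necessary when one of the three normalized parameters equals one. They leave the exact characterization open. Our argument gives necessity for all parameters in $[0,1]$. These comparisons refer to the arXiv versions of [1] and [2]; we have not been able to consult the journal article [3]. Earlier battery descriptions of flexible demand appear in [4], [5].

Both of our tools are classical. Exchanging an average over time for an average over loads is the argument behind Little's law and its extension $H=\lambda G$ in queueing theory [6], [7]. The moment bound is a case of the bathtub principle [8, Theorem 1.14], which also underlies the mean busy time inequalities of machine scheduling [9]. We prove the instances that we need.

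*Notation*

Inequalities between vectors are componentwise. The time average of $f$, when it exists, is
$$\langle f\rangle=\lim_{L\to\infty}\frac1L\int_0^L f(t)\,dt .$$
A function is *eventually periodic* if it is periodic on some half-line $[t_0,\infty)$.

## II. DEFERRABLE LOADS

We use the model of [1], in which the arrival rate is infinite and there is one load for each arrival time $\tau\in\mathbb R$. Every load must receive energy $E$ within time $T$, at a power of at most $\overline P$. Its power $p_\tau(t)$, taken to be measurable in $(\tau,t)$, and its energy $e_\tau(t)=\int_{-\infty}^t p_\tau(\theta)\,d\theta$ satisfy
$$e_\tau(t)=0\ \ (t\le\tau),\qquad e_\tau(t)=E\ \ (t\ge\tau+T),\qquad 0\le p_\tau\le\overline P. \tag{1}$$
The load is *active* during $[\tau,\tau+T]$, and its *age* at time $t$ is $\sigma=t-\tau$. Its nominal power while active is $P_0=E/T$, where $0<P_0<\overline P$. We write $e^{\rm nom}_\tau$ for its energy under nominal consumption.

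A policy $\mu$ assigns a schedule $p=\mu(w)$ to each requested power adjustment $w$. It is *causal* if, for every $t$, requests that agree before time $t$ receive schedules that agree before time $t$. We write $w\in\mathbb W(\mu)$ if $p=\mu(w)$ satisfies (1) and, for almost every $t$,
$$\frac1T\int_0^T p_{t-\sigma}(t)\,d\sigma=P_0+w(t). \tag{2}$$

The *stored energy* is
$$x_{\rm avg}(t)=\frac1T\int_{\mathbb R}\big(e_\tau(t)-e_\tau^{\rm nom}(t)\big)\,d\tau=\frac1T\int_0^T\Big(e_{t-\sigma}(t)-\frac E2\Big)d\sigma. \tag{3}$$
The two expressions agree because only active loads contribute, and their mean nominal energy is $E/2$. Integrating (2) in time and using the first expression gives
$$x_{\rm avg}(t)=x_{\rm avg}(0)+\chi(t),\qquad\text{where }\ \chi(t)=\int_0^t w(\theta)\,d\theta. \tag{4}$$

## III. REALIZABLE BATTERIES

Let $\phi=(C,\overline W,\underline W)\ge0$ list the volume, charge rate and discharge rate of a battery. The requests that this battery accepts form the set
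$$\mathbb B(\phi)=\big\{w:\ -\underline W\le w\le\overline W,\ \ |\chi|\le C/2,\ \ w(t)=0\text{ for }t<0\big\}.$$
The battery is *realizable* if $\mathbb B(\phi)\subset\mathbb W(\mu)$ for some causal $\mu$. The policy may use the period $t<0$ to prepare the loads, and we place no restriction on $x_{\rm avg}(0)$.

As in [1], the parameters are measured against $\phi_{\max}=(C_{\max},\overline W_{\max},\underline W_{\max})$, where
$$\overline W_{\max}=\overline P-P_0,\qquad \underline W_{\max}=P_0,\qquad C_{\max}=E\Big(1-\frac{P_0}{\overline P}\Big)=\frac{T}{\overline P}\,\overline W_{\max}\underline W_{\max}. \tag{5}$$
The normalized parameters are
$$c=C/C_{\max},\qquad \overline w=\overline W/\overline W_{\max},\qquad \underline w=\underline W/\underline W_{\max}.$$

## IV. VOLUME AND RATE TRADE-OFFS

This section states the results, and the appendix proves them. We keep the two assumptions of [1]:

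$\mathcal A_1$: $\overline P<\infty$.

$\mathcal A_2$: $\phi\le\phi_{\max}$, that is, $c,\overline w,\underline w\in[0,1]$.

The first result says that holding energy and following a fluctuating request draw on a common budget.

*Proposition 1:* Assume $\mathcal A_1$. Let $w\in\mathbb W(\mu)$ for some policy $\mu$, and suppose that $\chi$ is eventually periodic. Then
$$\frac{2\,|\langle x_{\rm avg}\rangle|}{C_{\max}}+\frac{\langle w^2\rangle}{\overline W_{\max}\underline W_{\max}}\le1. \tag{6}$$
▽

The reason is as follows. To keep the stored energy high, a policy must deliver power to young loads. Each of them takes at most $\overline P$, so a surge in supply spills over to older loads. The cost of this is quadratic in the aggregate power, and a later dip in supply does not fully repay it.

A battery can be asked to stay almost full, or almost empty, while it switches between its two extreme rates. Inserting this request in (6) gives the main result, whose second assertion is Theorem 1 of [1].

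*Theorem 1:* Assume $\mathcal A_{1\text{-}2}$, and let $\mathbb B(\phi)$ be realizable. Then
$$c+\overline w\,\underline w\le1. \tag{7}$$
In particular, if $\overline w,\underline w\ge1-c$ and $\overline w+\underline w\ge c$, then
$$(\overline w+\underline w-c)^2\le4\,\overline w\,\underline w\,(1-c). \tag{8}$$
▽

*Remark 1 (Sharpness):* Condition (7) is strictly stronger than the bound of [1]. For example, $c=4/5$ and $\overline w=\underline w=1/2$ satisfy (8) and its side conditions, but violate (7). In the other direction, [2, Theorem 2] states that, under $\mathcal A_{1\text{-}2}$, every battery satisfying (7) is realized by a causal feedback policy, called a mixed-slack policy. Together with that result, Theorem 1 shows that under $\mathcal A_{1\text{-}2}$ a battery is realizable if and only if (7) holds. Our proofs do not use [2].

*Remark 2 (Advance knowledge):* Causality is used only to ensure that $x_{\rm avg}(0)$ is the same for all $w\in\mathbb B(\phi)$. The proof in [1] works with $x_{\rm avg}=\chi$, that is, with $x_{\rm avg}(0)=0$. Under that convention, (7) and (8) hold even for policies that know the whole request in advance.

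## V. SUMMARY

For a uniform, continuous stream of identical, power-limited deferrable loads, we bounded the mean stored energy in terms of the mean square of an eventually periodic, zero-mean request. A square wave turns this bound into the trade-off theorem of [1]. It also shows that, for $\phi\le\phi_{\max}$, the sufficient condition of [2] is necessary.

## APPENDIX

### A. Proof of Proposition 1

Since $\chi$ is eventually periodic, $\langle x_{\rm avg}\rangle$ and $\langle w^2\rangle$ exist, and $\langle w\rangle=0$. Consider the moment
$$M(t)=\frac1T\int_0^T\Big(\frac T2-\sigma\Big)\,p_{t-\sigma}(t)\,d\sigma .$$

*The average of $M$.* On the strip $\tau\le t\le\tau+T$, define the bounded function
$$g(\tau,t)=\frac{\partial}{\partial t}\Big[\Big(t-\tau-\frac T2\Big)\Big(e_\tau(t)-\frac E2\Big)\Big]=e_\tau(t)-\frac E2+\Big(t-\tau-\frac T2\Big)p_\tau(t).$$
By (3), its integral over $\tau$ is $T(x_{\rm avg}(t)-M(t))$. Its integral over $t$ is zero, because the bracket equals $TE/4$ at both $t=\tau$ and $t=\tau+T$. By Fubini's theorem, only the loads active at time $0$ or at time $L$ therefore contribute to $\int_0^L(x_{\rm avg}-M)\,dt$. Their contribution is bounded independently of $L$, so
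$$\langle M\rangle=\langle x_{\rm avg}\rangle. \tag{9}$$

*The size of $M$.* Fix $t$ such that (2) holds. The function $f(\sigma)=p_{t-\sigma}(t)$ on $[0,T]$ has values in $[0,\overline P]$ and integral $\overline P\ell$, where $\ell=T(P_0+w(t))/\overline P$. The weight $T/2-\sigma$ is decreasing. Among such functions, $M$ is thus largest for $f=\overline P\,\mathbf 1_{[0,\ell]}$ and smallest for $f=\overline P\,\mathbf 1_{[T-\ell,T]}$. These two choices give $\pm\overline P\ell(T-\ell)/(2T)$, so
$$2|M(t)|\le T\big(P_0+w(t)\big)-\frac T{\overline P}\big(P_0+w(t)\big)^2. \tag{10}$$

Averaging (10), and using (9) and $\langle w\rangle=0$, we obtain
$$2|\langle x_{\rm avg}\rangle|\le TP_0-\frac T{\overline P}\big(P_0^2+\langle w^2\rangle\big)=C_{\max}-\frac T{\overline P}\langle w^2\rangle .$$
By (5), this is (6). ∎

### B. Proof of Theorem 1

If one of $c,\overline w,\underline w$ is zero, then (7) follows from $\mathcal A_2$. Otherwise, let $\mu$ be a causal policy that realizes $\mathbb B(\phi)$, and fix $0<\varepsilon<C/2$. All requests in $\mathbb B(\phi)$ vanish for $t<0$, so they share the same value of $x_{\rm avg}(0)$.

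If $x_{\rm avg}(0)\ge0$, let $\chi$ rise to $C/2$ and then cycle forever between $C/2$ and $C/2-\varepsilon$. If $x_{\rm avg}(0)<0$, let it fall to $-C/2$ and then cycle between $-C/2$ and $-C/2+\varepsilon$. In both cases $\chi$ always rises at rate $\overline W$ and falls at rate $\underline W$. This defines a request $w\in\mathbb B(\phi)$. By (4), averaging over one cycle gives
$$2|\langle x_{\rm avg}\rangle|\ge C-\varepsilon,\qquad \langle w^2\rangle=\frac{\varepsilon\overline W+\varepsilon\underline W}{\varepsilon/\overline W+\varepsilon/\underline W}=\overline W\,\underline W .$$
Substituting in (6) and letting $\varepsilon\to0$ proves (7).

To deduce (8), put $r=\sqrt{1-c}-\sqrt{\overline w\,\underline w}$, which is nonnegative by (7). Since $1-c\le\overline w\le1$ and $\underline w\le1$,
$$r\le\sqrt{\overline w}\,\big(1-\sqrt{\underline w}\big)\le1-\underline w,$$
and likewise $r\le1-\overline w$. Hence $r^2\le(1-\overline w)(1-\underline w)$, which expands to
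$$\overline w+\underline w-c\le2\sqrt{\overline w\,\underline w\,(1-c)} .$$
The left side is nonnegative by hypothesis, and squaring gives (8). ∎
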